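# Decision-Focused Sequential Experimental Design Without a Margin: A Minimax-Optimal Directional Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which experiments to run when the labels are cost vectors of a downstream linear program. Wan, Liu, Grigas and Shen (2026) choose experiments by the directional uncertainty of the predictions, and bound the excess decision risk under a margin condition.

***Methodology/results:*** We give a new directional design and a risk bound that holds for every feasible region. Its rate solves a scalar equation and is minimax optimal up to universal constants at every budget. Under the margin condition, with cumulative uncertainty $\gamma$ and margin $\eta$, the factor $(\gamma/\eta)^2\log(|\mathcal H|/\delta)$ in the sample complexity falls to $\min\{\gamma/\eta,\log|\mathcal H|\}+\log(1/\delta)$. For a randomly oriented or slightly perturbed polytope, a geometric inequality replaces the margin by a Gaussian width.

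***Managerial implications:*** Directional uncertainty remains a valid guide when predictions lie near decision boundaries. When there are many designs of small probability, labels should follow its square root.

## 1. Introduction

When labels are expensive, a data collector must decide which experiments are worth running. In the predict-then-optimize paradigm, an experiment is useful to the extent that it can change a decision. Checking this directly means solving a linear program for every candidate prediction at every candidate design.

Wan et al. (2026) proposed a cheaper criterion. Their algorithm, IWSD-DU, samples each design in proportion to the diameter of its normalized predictions. Their main risk bound (Theorem 1 there) assumes that every normalized prediction is at distance at least $\eta$ from every degenerate cost vector. It states that, with probability $1-\delta$, the excess risk after any number $T$ of experiments is at most

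$$
2\rho\Delta\,\frac{\gamma}{\eta}\sqrt{\frac{\log(2T|\mathcal H|/\delta)}{T}}. \tag{1}
$$

Here $\rho$ bounds the labels, $\Delta$ is the diameter of the feasible region, $\mathcal H$ is the hypothesis class, and $\gamma$ is the sum of the directional uncertainties.

A single prediction near a boundary makes (1) vacuous. The bound also grows with the number of designs, and it comes with no lower bound. We therefore ask:

***What is the best guarantee that directional uncertainty can deliver, and does it need a margin?***

Our contributions are as follows.

- **A general risk bound.** Theorem 1 holds for every feasible region. It charges each design only for its own discrepancy between directional uncertainty and disagreement of decisions.
- **The optimal form of (1).** Under the same margin condition, the label count is linear in $\gamma/\eta$ instead of quadratic, and the product with $\log|\mathcal H|$ becomes a minimum (Corollary 1).
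- **Guarantees without a margin.** For any randomly oriented polytope, the expected spread of the decisions is at most a constant times a product of two Gaussian widths. A similar inequality holds after a small random perturbation (Lemma 1, Corollary 2).
- **Matching lower bounds.** The rate cannot be improved by more than a universal constant, for any design probabilities, uncertainty scores, class size or budget (Theorem 2).

The rest of this section gives the setting and related work. Section 2 presents the algorithm and its guarantees. Section 3 compares it with other designs, and Section 4 examines the assumptions. Proofs are in the appendix.

### 1.1. The Sequential Design Problem

There are designs $X_1,\dots,X_m$ with known probabilities $\mu_i>0$. An experiment at $X_i$ returns an independent label $c\in\mathbb R^d$, $d\ge2$, from an unknown distribution with $\|c\|\le\rho$. The feasible region $S$ is a polytope of diameter $\Delta>0$. The solver returns $w^*(\hat c)\in\arg\min_{w\in S}\hat c^\top w$, breaking ties consistently. The SPO loss of Elmachtoub and Grigas (2022) and its risk are

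$$
\ell_{\rm SPO}(\hat c,c)=c^\top w^*(\hat c)-c^\top w^*(c),\qquad R(h)=\sum_i\mu_i\,\mathbb E[\ell_{\rm SPO}(h(X_i),c)\mid X_i].
$$

The class $\mathcal H$ has at most $N\ge2$ members, all with nonzero predictions, and we put $n=\lfloor\log_2N\rfloor$. Let $h^*$ minimize $R$ over $\mathcal H$, and let $\mathcal E(h)=R(h)-R(h^*)$. The class may be misspecified. Define

$$
U_i=\Big\{\frac{h(X_i)}{\|h(X_i)\|}:h\in\mathcal H\Big\},\qquad p_i=\operatorname{diam}U_i,\qquad \gamma=\sum_ip_i,\qquad a_i=\operatorname{diam}w^*(U_i).
$$

The *directional uncertainty* $p_i$ is available without the solver. The *decision spread* $a_i$ is not.

A sequential design chooses $T$ experiments, each possibly depending on earlier labels, and outputs $h_T\in\mathcal H$. When $S$ is random, we call the design *solver-free* if its choice of experiments does not consult the realized $S$. It may know the law of $S$, and it may use $S$ freely to select $h_T$.

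We write $g$ for a standard Gaussian vector and $\omega(K)=\mathbb E\max_{y\in K}g^\top y$ for the Gaussian width. If $K$ has $k$ points or $k$ vertices, then

$$
\operatorname{diam}(K)/\sqrt{2\pi}\le\omega(K)\le\operatorname{diam}(K)\min\{\sqrt d,\sqrt{2\log k}\}. \tag{2}
$$

### 1.2. Related Work

*Decision-focused learning.* The setting, the directional metric and training by reweighted SPO loss come from Wan et al. (2026), who build on Beygelzimer et al. (2009). El Balghiti et al. (2023) introduced the distance to degeneracy, and Liu et al. (2023) use it to select labels. Wan and Liu (2026) remove the solver from training, whereas our concern is sampling.

*Experimental design.* Fiez et al. (2019), Katz-Samuels et al. (2021) and Maiti et al. (2026) optimize a design for a known set of alternatives. Here that set consists of the decisions of all predictors at all designs, which a solver-free method does not have. When it is available, such methods can be sharper on a particular instance.

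For unrestricted policies, a two-thirds power allocation appears in Manski and Tetenov (2016). Shahverdikondori et al. (2026) prove its minimax optimality against adaptive sampling. It is one regime of our rate, and another is a form of Neyman allocation. Our rate accounts jointly for a restricted class, unknown decision spreads and a small budget.

*Perturbed linear programs.* Our perturbation model follows the smoothed analysis of Spielman and Teng (2004). Gaussian smoothing of a linear oracle is used by Abernethy et al. (2014) and Berthet et al. (2020). Carlier et al. (2024) bound the average diameter of a subdifferential over small balls, with dimension-dependent constants. Lemma 1(b) is dimension-free and treats any finite set of directions. We are not aware of an earlier statement of it.

## 2. Algorithm and Performance Guarantees

### 2.1. Motivation

Let $S$ be a randomly oriented segment, and take two predictions at angle $\vartheta$. With probability $\vartheta/\pi$ their decisions differ by the whole diameter. Otherwise they coincide. So the angle measures how *likely* a disagreement is, and says nothing about its size.

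We therefore give each design two scores: a size $D_i\ge0$ and a likelihood $q_i\in(0,1]$. We require $a_i\le D_i$. Designs with $D_i=0$ do not affect $\mathcal E$ and are discarded, and we assume that some design remains. Put

$$
v_i=\mu_iD_i,\qquad \Gamma=\sum_iv_i\sqrt{q_i},\qquad \kappa_i=\frac{a_i}{D_iq_i}.
$$

The ratios $\kappa_i$ appear only in the analysis.

Our rate $r_T$ is the positive solution of

$$
r=\sum_iy_i(r),\qquad y_i(r)=\min\Big\{v_iq_i,\ \Big(\frac{v_i^2q_i^2\,r}{T}\Big)^{1/3},\ v_i\sqrt{\frac{q_in}{T}}\Big\}. \tag{3}
$$

It exists and is unique because $\sum_iy_i(r)/r$ is continuous and strictly decreases from $\infty$ to $0$. Write $y_{T,i}=y_i(r_T)$.

The three entries of the minimum are the costs of ignoring a design, estimating its mean separately, and pooling it with others through $\mathcal H$. Keeping only the second or only the third gives

$$
r_T\le\frac1{\sqrt T}\min\Big\{\Big(\sum_i(v_iq_i)^{2/3}\Big)^{3/2},\ \Gamma\sqrt n\Big\}. \tag{4}
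$$

### 2.2. The Importance-Weighted Design

**Algorithm 1.** *Input:* scores $(D,q)$, budget $T$, and a confidence parameter $L\ge0$.

1. Solve (3) and set $\displaystyle\pi_i=\frac{y_{T,i}}{2r_T}+\frac{v_i\sqrt{q_i}}{2\Gamma}$.
2. For $t=1,\dots,T$, draw $i_t\sim\pi$ and observe a label $c_t$ at $X_{i_t}$.
3. With $J=\{i:q_i\ge L/T\}$, return a minimizer $h_T\in\mathcal H$ of
$$
\hat R(h)=\frac1T\sum_{t:\,i_t\in J}\frac{\mu_{i_t}}{\pi_{i_t}}\,\ell_{\rm SPO}(h(X_{i_t}),c_t).
$$

As in IWSD-DU, training calls the solver only at labeled designs.

The *anytime version* runs Algorithm 1 afresh for $j=1,2,\dots$, with budget $2^{j-1}$ and $L=\log(2j^2/\delta)$. After $T$ labels in total, it reports the output of the last completed run.

### 2.3. From Directions to Decisions

**Assumption 1 (Calibrated scores).** The feasible region is fixed or random, $a_i\le D_i$ almost surely, and $\mathbb E\kappa_i\le\bar\kappa$ for all $i$.

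A cost vector is *degenerate* if it has several optimal solutions. The *margin condition* of Wan et al. requires every point of every $U_i$ to be at distance at least $\eta$ from all degenerate vectors. It is one of several ways to obtain calibrated scores.

**Lemma 1 (Directional uncertainty controls decision spread).** Let $S_0$ be any polytope, of diameter $\Delta_0>0$.

(a) Under the margin condition, $p_i<2\eta$ implies $a_i=0$.

(b) If $S=QS_0$ for a uniformly random orthogonal matrix $Q$, then
$$\mathbb E a_i\le2200\,\omega(S_0)\,\omega(U_i).$$

(c) Let $S=(I+\sigma G/\sqrt d)S_0$, where $0<\sigma\le1/4$ and $G$ is a standard Gaussian matrix conditioned on $\|G\|_{\rm op}\le4\sqrt d$. Then $a_i\le2\Delta_0$ and
$$\mathbb Ea_i\le88\sqrt d\,\omega(S_0)\,p_i/\sigma.$$

After discarding designs with $p_i=0$, we obtain the following calibrated scores. Any width may be replaced by its upper bound in (2).

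| Setting | $D_i$ | $q_i$ | $\bar\kappa$ |
|---|---|---|---|
| Margin $\eta$ | $\Delta\,\mathbb I\{p_i\ge2\eta\}$ | $1$ | $1$ |
| Random orientation | $\Delta_0$ | $\min\{1,\omega(S_0)\omega(U_i)/\Delta_0\}$ | $2200$ |
| Small perturbation | $2\Delta_0$ | $\min\{1,\sqrt d\,\omega(S_0)p_i/(\sigma\Delta_0)\}$ | $44$ |
| Any fixed $S$, using the solver | $a_i$ | $1$ | $1$ |

### 2.4. Risk Bound and Rates

Let $L_T=\log\big(2\log_2^2(T+1)/\delta\big)$.

**Theorem 1 (Risk bound).** Fix any feasible region, any label distributions, any scores with $a_i\le D_i$, and $\delta\in(0,1)$.

(a) With $L=0$, Algorithm 1 satisfies
$$\mathbb E\,\mathcal E(h_T)\le3\rho\sum_i(1+\kappa_i)\,y_{T,i}.$$

(b) With $L=\log(1/\delta)$, with probability at least $1-\delta$,
$$\mathcal E(h_T)\le7\rho\sum_i(1+\kappa_i)\Big(y_{T,i}+v_i\sqrt{q_iL/T}\Big).$$

(c) With probability at least $1-\delta$, the anytime version satisfies the inequality in (b) for all $T\ge1$, with $14$ in place of $7$ and $L_T$ in place of $L$.

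Under Assumption 1, averaging (a) over $S$ gives

$$
\mathbb E\,\mathcal E(h_T)\le3(1+\bar\kappa)\,\rho\,r_T. \tag{5}
$$

This holds even if the label distributions depend on $S$.

**Corollary 1 (Under the margin condition).** Let $A=\{i:p_i\ge2\eta\}$, and use the first row of the table. With probability at least $1-\delta$, the anytime version satisfies, for all $T\ge1$,

$$
\mathcal E(h_T)\le28\,\rho\Delta\,\mu(A)\,\frac{\sqrt{\min\{n,\gamma/(2\eta)\}}+\sqrt{L_T}}{\sqrt T}. \tag{6}
$$

For a fixed budget, excess risk $\epsilon$ is reached with probability $1-\delta$ once
$$
T\ge400\,\frac{\rho^2\Delta^2\mu(A)^2}{\epsilon^2}\Big(\min\Big\{n,\frac{\gamma}{2\eta}\Big\}+\log\frac1\delta\Big).
$$

If $A$ is nonempty, then $\gamma/\eta\ge2$. So (6) never exceeds a universal multiple of (1), and it can be smaller by an unbounded factor. If every suboptimal predictor has excess risk above $\epsilon$, the same budget identifies an optimal one.

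**Corollary 2 (Without a margin).** Use the second or third row of the table, and let $\delta'\in(0,1)$. With probability at least $1-\delta'$, the region $S$ has the following property. For any label distributions, with probability at least $1-\delta$ the anytime version satisfies, for all $T\ge1$,
$$
\mathcal E(h_T)\le14\Big(1+\frac{\bar\kappa}{\delta'}\Big)\rho\,\Gamma\,\frac{\sqrt n+\sqrt{L_T}}{\sqrt T}.
$$
Under random orientation, Algorithm 1 with $L=0$ also satisfies, for a universal constant $C$,

$$
\mathbb E\,\mathcal E(h_T)\le C\rho\sqrt{\frac{\Delta_0\,\omega(S_0)\,n}{T}}\ \sum_i\mu_i\sqrt{\omega(U_i)}. \tag{7}
$$

The sum in (7) is an average, so it does not grow with the number of designs.

## 3. Comparison with Other Sequential Designs

### 3.1. Minimax Optimality

**Theorem 2 (Lower bound).** Fix $\mu$, scores $(D,q)$, $N\ge2$, $\rho$ and $T$.

(a) There are a class with $|\mathcal H|\le N$ and a random polytope satisfying Assumption 1 with $\bar\kappa=1$ such that every solver-free design has
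$$\mathbb E\,\mathcal E(h_T)\ge\rho\,r_T/530$$
for some label distributions that do not depend on $S$. If all $D_i=\Delta$, the polytope is a randomly oriented segment $S_0\subset\mathbb R^2$ of length $\Delta$, and $\omega(S_0)\omega(U_i)/\Delta\le q_i$.

(b) If all $q_i=1$, the polytope can be fixed and known, so the bound applies to every sequential design. Moreover, for $\delta\le1/8$, every design has an instance on which, with probability greater than $\delta$,
$$\mathcal E(h_T)\ge c_0\,\rho\Big(r_T+\Gamma\min\Big\{1,\sqrt{\log(1/\delta)/T}\Big\}\Big),$$
where $c_0>0$ is universal. If also all $D_i=\Delta$, then for any $\eta\in(0,1]$ these instances can have margin $\eta$ and $p_i\le2\eta$.

By (5) and part (a), $\rho r_T$ is the minimax risk of solver-free design over instances with the given scores and $\bar\kappa=1$, up to universal constants. Adapting to the labels cannot improve its order.

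For $m$ equally likely designs with total probability $\bar\mu$ and common scores $(\Delta,q)$, equation (3) gives

$$
r_T=\Delta\bar\mu\min\Big\{q,\ q\sqrt{m/T},\ \sqrt{qn/T}\Big\}. \tag{8}
$$

Take $q=\bar\mu=1$ and $m=\lfloor\gamma/(2\eta)\rfloor\ge1$. Then Corollary 1 and part (b) show that the best fixed-budget guarantee in the parameters of (1), for $\delta\le1/8$, has order

$$
\rho\Delta\min\Bigg\{1,\sqrt{\frac{\min\{\gamma/\eta,\log N\}+\log(1/\delta)}{T}}\Bigg\}.
$$

### 3.2. Comparison with Earlier Sampling Rules

**Example 1 (IWSD-DU can need $m$ times more labels).** Let $S$ be a segment of length $\Delta$ along $e_1$, let $\mathcal H$ consist of the constant predictors $\pm e_1$, and let $\mu_1=1/2$. Fix $T\ge m$ and $\varepsilon=\sqrt{m/(8T)}$. Labels at $X_1$ take the values $\pm\rho e_1$ and have mean $s\varepsilon\rho e_1$, for a uniformly random sign $s$. All other labels are zero.

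IWSD-DU samples uniformly until it stops, as does the $\ell_2$-based benchmark of Wan et al. Each therefore takes at most $T/m$ labels at $X_1$ in expectation. By the testing bound (12) below, each errs with probability at least $1/4$, at a cost of $\rho\Delta\varepsilon/2$. Its risk is thus at least $\rho\Delta\sqrt{m/T}/23$. Algorithm 1 has risk at most $6\rho\Delta/\sqrt T$. So a better analysis of IWSD-DU could not have given (6).

**Example 2 (The square root matters).** Fix $\alpha\le1/2$ and $T\ge n/\alpha^3$. Take two populations, each with at least $n/\alpha^2$ equally likely designs and $D_i=\Delta$. The first has probability $\alpha$ and $q_i=1$. The second has probability $1-\alpha$ and $q_i=\alpha^2$. For $\bar\kappa=1$, Algorithm 1 has risk at most $12\rho\Delta\alpha\sqrt{n/T}$.

Passive sampling gives the first population $\alpha T$ labels in expectation. The linear rule $\pi_i\propto\mu_iq_i$ gives the second at most $\alpha T$. The proof of Theorem 2 uses only expected label counts, so it applies to the neglected population with budget $\alpha T$. By (8), both rules have worst-case risk $\Omega(\rho\Delta\sqrt{\alpha n/T})$. This is a loss of order $1/\alpha$ in labels.

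## 4. Justification of the Assumptions

### 4.1. Random Orientation and the Margin

Some link between directions and decisions is necessary. Letting $\eta\to0$ in Theorem 2(b) shows that arbitrarily small $p_i$ do not help against an adversarial $S$.

The margin condition is a costly link. Suppose $S$ is a segment with unit direction $\xi$, each $U_i$ has two points at distance $p$, and one predictor has orthonormal predictions $u_1,\dots,u_m$. Then $\eta\le\min_i|\xi^\top u_i|\le m^{-1/2}$ in every orientation. The factor $\gamma/\eta$ in (1) is at least $m^{3/2}p$. The corresponding factor in (7) is $O(\sqrt p)$.

**Remark 1 (Sharpness of Lemma 1(b)).** The width $\omega(S_0)$ is the right coefficient for every polytope. As $u$ travels around a great circle, $w^*(u)$ almost surely walks along edges of $QS_0$. The expected number of traversals of an edge is twice its external angle. The expected length of the walk is therefore twice the first intrinsic volume (Schneider 2014), which is $2\sqrt{2\pi}\,\omega(S_0)$ in total.

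Now let $U_i$ be two points at angle $\vartheta$. Averaging over their position on the circle and applying dominated convergence gives $\mathbb Ea_i/\vartheta\to\sqrt{2/\pi}\,\omega(S_0)$ as $\vartheta\to0$. Equivalently, $\mathbb Ea_i/(\omega(S_0)\omega(U_i))\to2$.

### 4.2. Trading Solver Calls for Labels

If the solver is available during collection, the scores can be used to decide where to call it. Draw $M$ designs from the distribution $\pi$ that Algorithm 1 uses for budget $M$, without labeling them. Let $M_i$ count the draws of $X_i$, and compute $a_i$ wherever $M_i>0$. Then run Algorithm 1 with budget $T$, $L=0$, scores $(a_i,1)$, and weights $\mu_i'=\mu_iM_i/(M\pi_i)$.

**Proposition 1 (Screening).** Let $r_T^\circ$ solve (3) with $v_i=\mu_ia_i$ and $q_i=1$. For every $S$, this procedure makes at most $M|\mathcal H|$ solver calls and satisfies
$$
\mathbb E\,\mathcal E(h_T)\le6\rho\,r_T^\circ+3\rho\sum_i(1+\kappa_i)\,y_{M,i}.
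$$

By Theorem 2(b), the first term is the minimax rate for a collector who knows every $a_i$. Poor scores now cost only solver calls. Under random orientation, (4) and Lemma 1(b) give
$$\mathbb Er_T^\circ\le2200\,\omega(S_0)\sqrt{n/T}\,\sum_i\mu_i\,\omega(U_i).$$
This is linear in the directional uncertainty, like (1), with $\omega(S_0)$ in the role of $\Delta/\eta$.

## 5. Conclusion

Equation (3) determines the minimax risk of design guided by uncertainty scores. It gives the optimal form of the bound of Wan et al., and Lemma 1 extends that guarantee to randomly oriented or perturbed polytopes without a margin.

The optimality is a worst-case statement for given scores. Elimination may still help on favorable label distributions. We have not optimized the constants or tested the design numerically.

## References

Abernethy J, Lee C, Sinha A, Tewari A (2014) Online linear optimization via smoothing. *COLT*.

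Berthet Q, Blondel M, Teboul O, Cuturi M, Vert J-P, Bach F (2020) Learning with differentiable perturbed optimizers. *NeurIPS*.

Beygelzimer A, Dasgupta S, Langford J (2009) Importance weighted active learning. *ICML*.

Bousquet O (2002) A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.

Carlier G, Delalande A, Mérigot Q (2024) Quantitative stability of the pushforward operation by an optimal transport map. *Found. Comput. Math.*

El Balghiti O, Elmachtoub AN, Grigas P, Tewari A (2023) Generalization bounds in the predict-then-optimize framework. *Math. Oper. Res.*

Elmachtoub AN, Grigas P (2022) Smart "predict, then optimize." *Management Sci.* 68(1).

Fiez T, Jain L, Jamieson K, Ratliff L (2019) Sequential experimental design for transductive linear bandits. *NeurIPS*.

Gordon Y (1985) Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.

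Katz-Samuels J, Zhang J, Jain L, Jamieson K (2021) Improved algorithms for agnostic pool-based active classification. arXiv:2105.06499.

Liu M, Grigas P, Liu H, Shen Z-JM (2023) Active learning for contextual linear optimization: A margin-based approach. arXiv:2305.06584.

Maiti A, Xu Y, Jamieson K (2026) On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.

Manski CF, Tetenov A (2016) Sufficient trial size to inform clinical practice. *PNAS* 113.

Marcus MB, Pisier G (1981) *Random Fourier Series with Applications to Harmonic Analysis*. Princeton.

Schneider R (2014) *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge.

Shahverdikondori M, Etesami J, Kiyavash N (2026) Active context selection improves simple regret in contextual bandits. arXiv:2605.20040.

Spielman DA, Teng S-H (2004) Smoothed analysis of algorithms. *J. ACM* 51(3).

Tsybakov AB (2009) *Introduction to Nonparametric Estimation*. Springer.

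Wan B, Liu M (2026) A solver-free training method for predict-then-optimize. arXiv:2606.19587.

Wan B, Liu M, Grigas P, Shen Z-JM (2026) Decision-focused sequential experimental design: A directional uncertainty-guided approach. arXiv:2602.05340.

## Appendix. Proofs

### A.1. Proof of Theorem 1

We bound the estimation error separately in each of the three regimes of (3), and then apply concentration. The proof does not use $\sum_i\mu_i=1$.

Write $r=r_T$ and $y_i=y_{T,i}$. Define
$$
\theta_i=\mathbb E[c\mid X_i],\qquad \hat\theta_i=\frac1{T\pi_i}\sum_{t:\,i_t=i}c_t,\qquad z_{h,i}=\mu_i\big(w^*(h(X_i))-w^*(h^*(X_i))\big).
$$
Since $\|z_{h,i}\|\le\mu_ia_i\le v_i$, we have
$$\|z_{h,i}\|\le v_iq_i\kappa_i\qquad\text{and}\qquad\|z_{h,i}\|^2\le v_i^2q_i\kappa_i.$$

For a set $I$ of designs, let $Z_I=\max_h\sum_{i\in I}(\theta_i-\hat\theta_i)^\top z_{h,i}\ge0$. We have $\mathcal E(h)=\sum_i\theta_i^\top z_{h,i}$ and $\hat R(h)-\hat R(h^*)=\sum_{i\in J}\hat\theta_i^\top z_{h,i}$. The latter is nonpositive at $h_T$, so

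$$
\mathcal E(h_T)\le Z_J+\rho\sum_{i\notin J}v_iq_i\kappa_i. \tag{9}
$$

**Part (a).** Partition $J$ into $J_1,J_2,J_3$ according to which entry attains the minimum in (3). Then $Z_J\le Z_{J_1}+Z_{J_2}+Z_{J_3}$. We use $\pi_i\ge y_i/(2r)$ throughout.

On $J_1$, we have $\mathbb E\|\hat\theta_i-\theta_i\|\le2\rho$. Hence $\mathbb EZ_{J_1}\le2\rho\sum_{J_1}\kappa_iy_i$.

On $J_2$, we have $\mathbb E\|\hat\theta_i-\theta_i\|^2\le\rho^2/(T\pi_i)\le2\rho^2r/(Ty_i)$ and $v_iq_i\sqrt{r/(Ty_i)}=y_i$. Hence $\mathbb EZ_{J_2}\le\sqrt2\rho\sum_{J_2}\kappa_iy_i$.

On $J_3$, we have $q_i\ge n/T$ and $v_i^2q_i/T=y_i^2/n$. Put $Y_{h,t}=\mathbb I\{i_t\in J_3\}\,c_t^\top z_{h,i_t}/(T\pi_{i_t})$ and $B=2\rho r/n$. Then
$$
|Y_{h,t}|\le\max_{i\in J_3}\frac{2\rho r}{\sqrt{q_inT}}\le B,\qquad
\sum_t\mathbb EY_{h,t}^2\le\rho^2\sum_{J_3}\frac{2r\,v_i^2q_i\kappa_i}{Ty_i}=B\rho\sum_{J_3}\kappa_iy_i.
$$
Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
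$$\mathbb E\exp\big((\mathbb EY_{h,t}-Y_{h,t})/B\big)\le\exp(\mathbb EY_{h,t}^2/B^2).$$
Multiplying over $t$, summing over $h$ and applying Jensen's inequality gives $\mathbb EZ_{J_3}\le B\log N+\rho\sum_{J_3}\kappa_iy_i$.

As $\log N\le1.4n$ and $r=\sum_iy_i$, the three bounds yield

$$
\mathbb EZ_J\le3\rho\sum_i(1+\kappa_i)y_i. \tag{10}
$$

When $L=0$, the last sum in (9) is empty. This proves (a).

**Part (b).** We use the following inequality of Bousquet (2002). Let $Z$ be the maximum of finitely many sums $\sum_tf(\zeta_t)$ over an i.i.d. sample, where each $f$ is centered, $|f|\le b$, and each sum has variance at most $V$. Then, with probability at least $1-e^{-L}$,
$$
Z\le\mathbb EZ+\sqrt{2(V+2b\,\mathbb EZ)L}+bL/3\le2\,\mathbb EZ+\sqrt{2VL}+\tfrac43bL.
$$

Put $\Gamma'=\sum_i\kappa_iv_i\sqrt{q_i}$. We have $\pi_i\ge v_i\sqrt{q_i}/(2\Gamma)$, and $q_i\ge L/T$ on $J$. So the inequality applies to $Z_J$ with
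$$b=\frac{4\rho\Gamma}{\sqrt{LT}},\qquad V=\frac{2\rho^2\Gamma\Gamma'}{T}.$$
The last term of (9) is at most $\rho\Gamma'\sqrt{L/T}$. Using $2\sqrt{\Gamma\Gamma'}\le\Gamma+\Gamma'$, we obtain
$$
\mathcal E(h_T)\le2\,\mathbb EZ_J+\rho\big(\tfrac{19}3\Gamma+2\Gamma'\big)\sqrt{L/T}.
$$
Together with (10), this proves (b).

**Part (c).** Since $\sum_j\delta/(2j^2)\le\delta$, part (b) holds for all runs simultaneously with probability at least $1-\delta$. After $T$ labels, the last completed run has budget $T'\ge T/4$ and confidence parameter at most $L_T$.

The value of $y_i(2r_T)$ at budget $T'$ is at most $2y_{T,i}$, as one checks for each entry of (3). Summing over $i$ gives $r_{T'}\le2r_T$, and hence $y_{T',i}\le2y_{T,i}$. This proves (c). ∎

### A.2. Proof of Lemma 1

We use two standard Gaussian facts. Let $\bar\Phi$ be the standard normal tail.

- *Isoperimetry.* If $F$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, then $\Pr(F>\operatorname{med}F+\Lambda x)\le\bar\Phi(x)$ for $x\ge0$.
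- *Chevet's inequality* (see Gordon 1985). If $K,V$ are compact sets containing $0$ and $G$ is a standard Gaussian matrix, then
$$\mathbb E\max_{z\in K,v\in V}z^\top Gv\le\omega(K)\max_V\|v\|+\omega(V)\max_K\|z\|.$$
This form follows from Slepian's lemma applied to $z^\top Gv+g_0\|z\|\|v\|$ and $\|v\|g^\top z+\|z\|g'^\top v$, with $g_0,g,g'$ independent standard Gaussians.

We first derive a version of Chevet's inequality for convex functions that need not be homogeneous.

**Lemma 2.** Let $\psi:\mathbb R^d\to[0,\infty)$ be convex with $\psi(0)=0$, and let $V$ be finite with $0\in V$. Then
$$\mathbb E\max_{v\in V}\psi(Gv)\le4\,\mathbb E\,\psi\big(14\,\omega(V)\,g\big).$$

*Proof.* We may assume $t=14\omega(V)>0$. By integrating tails, it suffices to show for each level set $K=\{\psi\le s\}$, $s>0$, that
$$\Pr(GV\not\subseteq K)\le4\beta,\qquad\text{where }\beta=\Pr(tg\notin K).$$
We may assume $\beta<1/4$ and $K\ne\mathbb R^d$.

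The set $K$ is closed and convex with $0$ in its interior. So its polar $K^\circ$ is compact, and $K=\{\|\cdot\|_K\le1\}$ for the gauge $\|y\|_K=\max_{z\in K^\circ}z^\top y$. Let $\Lambda=\max_{K^\circ}\|z\|$ and $x_0=1/(t\Lambda)$.

A longest $z\in K^\circ$ shows that $\bar\Phi(x_0)\le\beta<1/4$. Hence $x_0>2/3$, that is, $\Lambda<3/(2t)$. The median of $\|g\|_K$ is at most $1/t$, so isoperimetry gives $\omega(K^\circ)\le1/t+\Lambda/\sqrt{2\pi}$.

By (2), $R_V:=\max_V\|v\|\le\sqrt{2\pi}\,\omega(V)$. For $F=\max_V\|Gv\|_K$, Chevet's inequality yields
$$
\mathbb EF\le\omega(V)\big(\sqrt{2\pi}/t+2\Lambda\big)\le(\sqrt{2\pi}+3)/14<0.4.
$$
Thus $\operatorname{med}F\le0.8$. Also, $F$ is $R_V\Lambda$-Lipschitz in $G$, and $R_V\Lambda x_0=R_V/t<0.2$. Isoperimetry gives $\Pr(F>1)\le\bar\Phi(x_0)\le\beta$. ∎

**Part (a).** If $u,u'\in U_i$ and $\|u-u'\|<2\eta$, the open balls of radius $\eta$ around them form a connected set of nondegenerate vectors. The map $w^*$ is locally constant on this set, so $w^*(u)=w^*(u')$.

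**A common step for (b) and (c).** Let $f(x)=\max_{w\in S_0}x^\top w$, and let $\mathcal F(x)$ be the set of maximizers. Choose $w_0\in\mathcal F(x)$ and define
$$
\varphi_x(y)=f(x+y)-f(x)-w_0^\top y=\max_{w\in S_0}(x+y)^\top(w-w_0).
$$
This function is convex, nonnegative, and zero at $0$. If $w\in\mathcal F(x+y)$, then $\varphi_x(y')\ge\varphi_x(y)+(y'-y)^\top(w-w_0)$. Hence

$$
\varphi_x(y')\ge\big[(y'-y)^\top(w-w_0)\big]_+\qquad\text{for all }y'. \tag{11}
$$

**Part (b).** We drop the index $i$ and assume $p>0$. If $p>1$, then (2) gives $a\le\Delta_0\le2\pi\,\omega(S_0)\omega(U)$. So let $p\le1$.

Fix $u_0\in U$, and put
$$V=\{u/(u^\top u_0)-u_0:u\in U\}\subset u_0^\perp.$$
Let $P$ be the projection onto $u_0^\perp$. Each point of $V$ equals $Pu/(u^\top u_0)$, where $u^\top u_0\ge1/2$, and $Pu_0=0$. Therefore $\omega(V)\le2\omega(PU)\le2\omega(U)$.

The matrix $O=-Q^\top$ is uniformly distributed. Put $x=\sqrt d\,Ou_0$. By scale invariance, each decision lies in $Q\mathcal F(x+\sqrt d\,Ov)$ for some $v\in V$. Hence $a\le2Y$, where $Y$ is the largest value of $\|w-w_0\|$ over $w\in\mathcal F(x+\sqrt d\,Ov)$ and $v\in V$.

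Take $y'=y+tg$ in (11) and average over $g$. By convexity, for every $t>0$,
$$
\frac{tY}{\sqrt{2\pi}}\le\frac12\max_{v\in V}\varphi_x(2\sqrt d\,Ov)+\frac12\,\mathbb E_g\,\varphi_x(2tg).
$$

We next replace $O$ by a Gaussian matrix, using the polar decomposition argument of Marcus and Pisier (1981). Given $x$, the restriction $O'$ of $O$ is a uniform isometry from $u_0^\perp$ onto $x^\perp$. A standard Gaussian map between these spaces can be written $G'=O'W$, where $W=(G'^\top G')^{1/2}$ is independent of $O'$ and $\mathbb EW=\zeta I$. With $k=d-1$, Hölder's inequality gives
$$
\zeta\ge\frac{(\mathbb E\operatorname{tr}W^2)^{3/2}}{k\,(\mathbb E\operatorname{tr}W^4)^{1/2}}=\frac{k}{\sqrt{2k+1}}\ge\sqrt{d/6}.
$$

Thus $2\sqrt d/\zeta<5$, and $\varphi_x$ is nondecreasing along rays from $0$. Apply Jensen's inequality first to $W$, and then to an independent Gaussian component along $x$. Together with Lemma 2, this gives
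$$
\mathbb E\Big[\max_V\varphi_x(2\sqrt d\,Ov)\,\Big|\,x\Big]\le\mathbb E_G\max_V\varphi_x(5Gv)\le4\,\mathbb E_g\,\varphi_x\big(70\,\omega(V)g\big).
$$
Choosing $t=35\omega(V)$, we get $t\,\mathbb EY/\sqrt{2\pi}\le\frac52\mathbb E\varphi_x(2tg)$.

Both $x$ and $x+2tg$ have rotation-invariant laws, $f$ is positively homogeneous, and $\mathbb E\|g\|\ge\sqrt{2d/\pi}$. Hence
$$
\mathbb E\varphi_x(2tg)=\frac{\omega(S_0)}{\mathbb E\|g\|}\big(\mathbb E\|x+2tg\|-\sqrt d\big)\le\sqrt{\frac\pi2}\,\omega(S_0)\big(\sqrt{1+4t^2}-1\big)\le\sqrt{2\pi}\,t^2\omega(S_0).
$$
So $\mathbb Ea\le10\pi t\,\omega(S_0)\le700\pi\,\omega(S_0)\omega(U)$, and $700\pi<2200$.

**Part (c).** The matrix $B=I+\sigma G/\sqrt d$ has norm at most $2$, so $a\le2\Delta_0$. Fix $u_0\in U$ and put $x=-B^\top u_0$. Every decision lies in $B\mathcal F(x+y)$ for some $\|y\|\le2p$. So $a\le4Y(x)$, where
$$Y(x)=\sup\{\|w-w_0\|:w\in\mathcal F(x+y),\ \|y\|\le2p\}.$$
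Taking $y'=4pg$ in (11) gives
$$\mathbb E_g\varphi_x(4pg)\ge2p\,Y(x)\,\mathbb E(2g_1-1)_+\ge0.79\,p\,Y(x).$$

Without the conditioning on $G$, the vector $x$ is Gaussian with mean $-u_0$ and covariance $s^2I$, where $s=\sigma/\sqrt d$. By subadditivity of $f$,
$$
\mathbb E\varphi_x(4pg)=\mathbb Ef\big(-u_0+\sqrt{s^2+16p^2}\,g\big)-\mathbb Ef(-u_0+sg)\le\frac{8p^2\omega(S_0)}{s}.
$$
Hence $\mathbb EY(x)\le11p\,\omega(S_0)/s$. Since $\mathbb E\|G\|_{\rm op}\le2\sqrt d$, the conditioning event has probability at least $1/2$, so conditioning at most doubles this expectation. Thus $\mathbb Ea\le88p\,\omega(S_0)/s$. ∎

### A.3. Proof of Theorem 2

We merge designs into groups and give each group an unknown sign. Many groups can share one bit of the hypothesis class, because in each orientation at most one of them affects the risk. A solver-free design does not know which one.

Round each $q_i$ down to a power of two. After rounding, $y_i(r_T/2)$ is at least half the original $y_{T,i}$, so the rate falls by at most a factor of two. We work with the rounded scores and their rate $r$. Put $y_i=y_i(r)$, $\tau=r/T$ and $\lambda=r/n$.

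**Step 1: Groups.** For each value $q$, define
$$
z_q(v)=\min\{vq,(v^2q^2\tau)^{1/3}\},\qquad \bar v_q=\lambda\max\{1,\sqrt{q\lambda/\tau}\}.
$$
The function $z_q$ is increasing and concave, and $z_q(\bar v_q)=\lambda q$. Also, $\lambda q/\bar v_q=\min\{q,\sqrt{qn/T}\}$. So every design with $q_i=q$ satisfies
$$y_i\le z_q(v_i)\qquad\text{and}\qquad y_i\le\lambda q\,v_i/\bar v_q.$$

For a group $G$ of designs with a common score $q_G=q$, write $v_G=\sum_{i\in G}v_i$ and $z_G=z_q(v_G)$. Make each design with $v_i\ge\bar v_q$ its own group. Merge the other designs of score $q$ greedily into groups with $\bar v_q\le v_G<2\bar v_q$. Call all these groups *full*. They satisfy $z_G\ge\lambda q_G$.

For each $q$, at most one *leftover* group remains. It has $v_G<\bar v_q$, so $z_G\ge\lambda q\,v_G/\bar v_q$ by concavity. In every case $z_G\ge\frac12\sum_{i\in G}y_i$. Hence $\sum_Gz_G\ge r/2$.

Consider three families: the full groups, the leftover group with $q=1$, and the other leftover groups. Keep a family with $\sum z_G\ge r/6$.

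Each leftover family has $\sum q_G\le1\le n$. If we kept the full groups and they have $\sum q_G>n$, list them by nonincreasing $q_G$. The partial sums of such a list of powers of two skip no integer. We may therefore keep an initial segment with $\sum q_G=n$, and it has $\sum z_G\ge\lambda n=r$.

In all cases the retained groups satisfy
$$W:=\sum_Gz_G\ge r/6,\qquad\sum_Gq_G\le n.$$
By the same property of partial sums, they fit into $n$ bins, each with $\sum q_G\le1$.

**Step 2: The instance.** Let $\xi$ be uniform on the unit circle. Let $S$ be the product of the planar segments $D\cdot[-\xi/2,\xi/2]$, one for each distinct value $D$ among the $D_i$. Ties are broken factor by factor. Predictions and labels at $X_i$ lie in the plane belonging to $D_i$.

Identify lines through the origin of the plane with $\mathbb R/\pi\mathbb Z$. Give each group an open arc of length $\pi q_G$, with disjoint arcs within each bin. Let $e_G$ be a unit vector at the center of its arc, and put
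$$u_G^\pm=\cos(\pi q_G/2)\,e_G^\perp\pm\sin(\pi q_G/2)\,e_G.$$
For $\beta\in\{\pm1\}^n$, the predictor $h_\beta$ outputs $u_G^{\beta_j}$ on every group $G$ in bin $j$. On all other designs, the predictors agree and the labels are zero.

Almost surely, $u_G^+$ and $u_G^-$ give different decisions exactly when the line of $\xi$ lies in the arc of $G$. We then call $G$ *active*. This has probability $q_G$, so Assumption 1 holds with $\bar\kappa=1$. If all $D_i=\Delta$, then $\omega(S_0)\omega(U_i)/\Delta=p_i/(2\pi)\le q_i$.

Put $\chi_G=|e_G^\top\xi|\,\mathbb I\{G\text{ active}\}$. Then
$$\mathbb E\chi_G=\tfrac2\pi\sin(\pi q_G/2)\ge2q_G/\pi.$$

Let $b_G=v_Gq_G$ and $\varepsilon_G=\frac17\min\{1,(\tau/b_G)^{1/3}\}$. Draw independent uniform signs $s_G$, independently of $\xi$. Labels in $G$ take the values $\pm\rho e_G$ and have mean $s_G\varepsilon_G\rho e_G$.

On an active group, $u_G^{s_G}$ is the better prediction. Each bin has at most one active group, so some $h_\beta$ makes the better prediction on all active groups. Writing $j(G)$ for the bin of $G$, we obtain
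$$
\mathcal E(h_\beta)=\rho\sum_Gv_G\,\varepsilon_G\,\chi_G\,\mathbb I\{\beta_{j(G)}\ne s_G\}.
$$

**Step 3: Testing.** We apply Assouad's method (Tsybakov 2009). For a solver-free design, the law $P_s$ of the experiments and labels does not depend on $\xi$. Let $t_G$ be the expected number of labels taken in $G$, averaged over $s$. Then $\sum_Gt_G\le T$.

Flipping $s_G$ changes the law of one label in $G$ by Kullback–Leibler divergence $\varepsilon_G\log\frac{1+\varepsilon_G}{1-\varepsilon_G}$. This is at most $4\varepsilon_G^2$ whenever $\varepsilon_G\le1/2$. By the chain rule, Pinsker's inequality and Jensen's inequality, the average total variation distance between $P_s$ and its flipped version is at most $\varepsilon_G\sqrt{2t_G}$. So the output $h_{\hat\beta}$ satisfies, for every $\xi$,

$$
\Pr(\hat\beta_{j(G)}\ne s_G\mid\xi)\ge\tfrac12\big(1-\varepsilon_G\sqrt{2t_G}\big)_+. \tag{12}
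$$

We have $b_G\varepsilon_G=z_G/7$ and $b_G^2\varepsilon_G^4\le\tau z_G/7^4$. By the Cauchy–Schwarz inequality and $T\tau=r\le6W$,
$$
\sum_Gb_G\varepsilon_G\big(1-\varepsilon_G\sqrt{2t_G}\big)\ge\frac W7-\frac{\sqrt{2rW}}{49}\ge\frac W{14}.
$$
Therefore $\mathbb E\,\mathcal E(h_T)\ge\rho W/(14\pi)\ge\rho r/(84\pi)$, and some fixed $s$ attains at least this average. Undoing the rounding proves (a), since $168\pi<530$.

**Step 4: Part (b).** If all $q_i=1$, each bin holds at most one group. Fix $\xi=e_G=e_1$ and use $u_G^\pm=(\pm\eta,\sqrt{1-\eta^2})$. Outside the retained groups, let all predictors output $(\eta,\sqrt{1-\eta^2})$. Now $S$ is known and $\chi_G=1$. When all $D_i=\Delta$, the margin is $\eta$ and $p_i\le2\eta$.

Step 3 gives $\mathbb E\,\mathcal E(h_T)\ge\rho W/28$ for every sequential design. Since always $\mathcal E\le\rho W/7$, it follows that
$$\Pr\big(\mathcal E(h_T)\ge\rho W/56\big)\ge1/7>\delta.$$

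For the confidence term, use a second instance. It has a single group containing all designs, two predictors, and
$$\varepsilon=\tfrac12\min\Big\{1,\sqrt{\log(1/(5\delta))/T}\Big\}.$$
The divergence between the two laws is $\mathrm{KL}\le4T\varepsilon^2\le\log(1/(5\delta))$. By the Bretagnolle–Huber inequality, the average error probability is at least $\frac14e^{-\mathrm{KL}}>\delta$. An error costs $\rho\Gamma\varepsilon$, and $\log(1/(5\delta))\ge\frac15\log(1/\delta)$ for $\delta\le1/8$. Taking the harder of the two instances proves (b). ∎

### A.4. Other Proofs

**Proof of Corollary 1.** By Lemma 1(a), $a_i\le D_i$ and $\kappa_i\le1$. We have $\Gamma=\Delta\mu(A)$ and $|A|\le\gamma/(2\eta)$. Hölder's inequality gives $(\sum_A\mu_i^{2/3})^{3/2}\le\mu(A)\sqrt{|A|}$. So (4) yields $r_T\le\Delta\mu(A)\sqrt{\min\{n,|A|\}/T}$. Theorem 1(c) now gives (6). Theorem 1(b) gives the budget, since $2\cdot14^2\le400$. ∎

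**Proof of Corollary 2.** By Markov's inequality, $\sum_i\kappa_iv_i\sqrt{q_i}\le\bar\kappa\Gamma/\delta'$ with probability at least $1-\delta'$. This event involves neither $T$ nor the labels. On it, apply Theorem 1(c) with $y_{T,i}\le v_i\sqrt{q_in/T}$. Inequality (7) follows from (4), (5) and the second row of the table. ∎

**Proof of Proposition 1.** Only the decisions $w^*(h(X_i))$ at drawn designs are needed, because the term $c^\top w^*(c)$ does not depend on $h$. This gives the count of solver calls.

Let $R'$ be the risk under the weights $\mu'$. Then
$$
\mathcal E(h_T)\le\max_h\big[\mathcal E(h)-R'(h)+R'(h^*)\big]+\big[R'(h_T)-\min_hR'(h)\big].
$$
The first term is the variable $Z_J$ of Section A.1 for budget $M$, $L=0$ and noiseless labels $\theta_i$. So (10) bounds its expectation by $3\rho\sum_i(1+\kappa_i)y_{M,i}$.

Write $r_T(v)$ for the rate with weights $v$ and all $q_i=1$, with $r_T(0)=0$. Given the first stage, Theorem 1(a) bounds the expectation of the second term by $6\rho\,r_T((\mu_i'a_i)_i)$.

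Each $y_i$ is jointly concave in $(v_i,r)$, and $r_T(v)=\max\{r\ge0:\sum_iy_i(r)\ge r\}$. Hence $r_T$ is concave in $v$. Since $\mathbb E\mu'_i=\mu_i$, Jensen's inequality gives $\mathbb E\,r_T((\mu_i'a_i)_i)\le r_T^\circ$. ∎
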